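\documentclass[a4paper, reqno, 10pt]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm, bm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathcal F_\gamma}
\newcommand{\E}{\mathbb E}
\newcommand{\rat}{\varrho_\gamma}

\title[PAGTC beyond submodularity]{Past-aware game-theoretic centrality beyond submodularity:\\ sharp limits of looking ahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The past-aware game-theoretic centrality (PAGTC) algorithm selects $r$ nodes by scoring each candidate against random completions of the current solution. It is a $1/2$-approximation for monotone submodular objectives, and guarantees without submodularity were left open. We show that, for monotone objectives with any fixed submodularity ratio $0<\gamma<1$, its worst-case ratio over all ground sets is $(1+o(1))\,\gamma\,\Gamma(2-\gamma)\,r^{\gamma-1}$. This tends to zero, while the greedy algorithm guarantees $1-e^{-\gamma}$. Using the Shapley value truncated at the budget changes the order to $r^{-(1-\gamma)/(2-\gamma)}$. Averaging at each step over the $L$ largest available coalition sizes gives $(1+o(1))\,\gamma\,(L/r)^{1-\gamma}$ when $L\to\infty$ and $L=o(r)$. The last ratio, including its constant, is optimal among all randomized algorithms that evaluate polynomially many sets, each of size between $r-L$ and $r$. Finally, for one-round complex contagion with threshold $K\ge3$ and budget $r>K$, we give arbitrarily large $n$-node graphs on which PAGTC has ratio $(r+K)/n$, against the trivial guarantee $r/n$.
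\end{abstract}

\maketitle

\section{Introduction}

Choosing $r$ nodes of a network so as to maximize a monotone set function is well understood when the function is \emph{submodular}: the greedy algorithm reaches a fraction $1-1/e$ of the optimum~\cite{NWF}, and polynomially many evaluations cannot guarantee more~\cite{NW}. A standard way to go beyond this case is the \emph{submodularity ratio} $\gamma$ of Das and Kempe~\cite{DK}, which limits how much more a group can add than its members add separately. The greedy guarantee then becomes $1-e^{-\gamma}$, and it is again optimal~\cite{HFWK}.

Zigliotto~\cite{Z} recently proposed an alternative to the greedy rule, based on \emph{past-aware game-theoretic centrality} (PAGTC). The nodes chosen so far are completed at random to a coalition of size $r-1$, and a candidate is scored by what it adds to that coalition on average. The method is meant to detect synergies that appear only in the final set, and it performs best in experiments with non-submodular objectives. Its one known guarantee, $r/(2r-1)$, requires submodularity~\cite[Thm.~2]{Z}. Two directions are left open in~\cite[Sec.~6]{Z}: guarantees for non-submodular objectives, and other distributions of the coalition size. We address both, for coalition sizes below the budget.

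Our first finding is that the constant guarantee does not survive any fixed departure from submodularity. For every $0<\gamma<1$, the worst-case ratio of PAGTC is
\[
(1+o(1))\,\gamma\,\Gamma(2-\gamma)\,r^{\gamma-1}\qquad (r\to\infty).
\]
Here and below the worst case ranges over all numbers of nodes, and the hard instances have many more than $r$ nodes. They contain a small synergy that appears exactly at the target size, and the algorithm is drawn by it at every step.

We then ask whether another distribution of sizes does better. For a class of rules that we call \emph{regular}, we give a formula for the worst-case ratio that is accurate within a factor $17/\gamma$. The Shapley value truncated at the budget has ratio of order $r^{-(1-\gamma)/(2-\gamma)}$. No fixed semivalue supported below $r$ has a better exponent, as long as it gives the size $r-1$ probability at least $\exp(-r^{o(1)})$. The reason is that conditioning on the past pushes the coalition size back towards $r-1$. If instead the size is kept uniform on a window of the $L$ largest available values, the ratio has order $(L/r)^{1-\gamma}$, so a window of linear width restores a constant guarantee.

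The window rule is optimal well beyond the PAGTC framework. Any randomized algorithm that makes polynomially many value queries, on sets of $L$ prescribed sizes, has ratio $\mathcal O((L/r)^{1-\gamma})$. For sizes between $r-L$ and $r$, with $L\to\infty$ and $L=o(r)$, even the leading constant of the window rule cannot be improved. We also consider one-round complex contagion, whose submodularity ratio can be zero, and show that for thresholds $3\le K<r$ PAGTC can be almost as bad as an arbitrary choice.

The closest earlier construction is due to Thiery and Ward~\cite[App.~D]{TW}. They exhibit a function on $r$ elements, with submodularity ratio $\gamma$, for which the losses from deleting single elements add up to $\Theta(r^{1-\gamma})$ times the loss from deleting them together. Our Example~\ref{e:spike} is essentially that function. What we add is its effect on past-aware selection, the matching guarantees, and an extension to arbitrary sets of sizes. Bad weakly submodular instances for the greedy algorithm are given in~\cite{WF,ZFCQT}, but they require matroid constraints. Algorithms that query only feasible sets, including sets whose size lies between two bounds, are studied for submodular functions in~\cite{Origin}.

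Section~\ref{s:rules} defines the selection rules and the class of objectives. Section~\ref{s:bounds} proves the general guarantee and constructs the hard instances, which are applied to three rules in Section~\ref{s:examples}. Section~\ref{s:further} treats arbitrary algorithms and complex contagion, and Section~\ref{s:conclusions} lists some remaining questions.

\subsection{Notation}

Let $V$ be a set of $n$ nodes and let $2\le r<n$ be the budget. All set functions $f:2^V\to\mathbb R$ are monotone and satisfy $f(\varnothing)=0$. We write $f(u|S)=f(S\cup\{u\})-f(S)$, and $S^*$ denotes a set of size $r$ with maximum value. We let $\mathbb N=\{0,1,\dots\}$, and $\delta_s$ is the point mass at $s$. Throughout, $0<\gamma<1$. Asymptotic statements refer to $r\to\infty$ with $\gamma$ fixed, and the constants in $\Theta_\gamma$ depend only on $\gamma$.

For finitely supported distributions on the integers, we write $\mu\preceq\mu'$ if $\mu'(s)\mu(s')\le\mu'(s')\mu(s)$ whenever $s<s'$. This is the likelihood-ratio order. It is preserved when both distributions are multiplied by the same positive function and renormalized. If $\mu\preceq\mu'$ and $F$ is nondecreasing, then
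\begin{equation}
\label{e:order}
\sum_s\bigl(\mu'(s)-\mu(s)\bigr)F(s)
=\sum_{s<s'}\bigl(\mu'(s')\mu(s)-\mu'(s)\mu(s')\bigr)\bigl(F(s')-F(s)\bigr)\ge0 .
\end{equation}

\section{Past-Aware Selection and Weak Submodularity}
\label{s:rules}

\subsection{Schedules of coalition sizes}

We recall the definition in~\cite{Z}, which builds on semivalues~\cite{DNW}. Given a distribution $\beta$ and a node $u$, draw $s$ according to $\beta$ and then a uniformly random set $\bm S\subseteq V\setminus\{u\}$ of size $s$. For a set $P\not\ni u$, the PAGTC of $u$ is
\[
\phi_f^\beta(u|P)=\E\bigl[f(u|\bm S)\mid \bm S\supseteq P\bigr].
\]
A uniform coalition of size $s$ contains $P$ with probability $\binom{s}{|P|}/\binom{n-1}{|P|}$. Hence, for $|P|=k-1$,
\begin{equation}
\label{e:posterior}
\phi_f^\beta(u|P)=\sum_s\pi^\beta_k(s)\,\phi_f^{\delta_s}(u|P),
\qquad\text{where}\quad \pi^\beta_k(s)\propto\beta(s)\binom{s}{k-1}.
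\end{equation}
It is convenient to describe a rule directly by these conditional distributions.

\begin{definition}
A \emph{schedule} is a sequence $\pi=(\pi_1,\dots,\pi_r)$, where $\pi_k$ is a distribution on $\{k-1,\dots,r-1\}$, extended by zero to the other integers. Its algorithm starts from $S_0=\varnothing$ and, at step $k$, adds to $S_{k-1}$ a node $u_k\notin S_{k-1}$ that maximizes the \emph{score}
\[
\psi_k(u)=\sum_s\pi_k(s)\,\phi_f^{\delta_s}(u|S_{k-1}).
\]
The schedule is \emph{regular} if
\begin{enumerate}
\item[(R1)] each $\pi_k(s)$ is nondecreasing in $s$ for $s\le r-1$, and
\item[(R2)] $\pi_1\preceq\pi_2\preceq\dots\preceq\pi_r$.
\end{enumerate}
\end{definition}

Thus a regular rule favors sizes close to the target, and does so increasingly as the solution grows. The greedy schedule $\pi_k=\delta_{k-1}$ violates (R1).

\begin{example}
\label{e:schedules}
The following schedules are regular.
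\begin{itemize}
\item The \emph{original PAGTC algorithm}~\cite[Alg.~2]{Z} has $\pi^{\mathrm P}_k=\delta_{r-1}$.
\item The \emph{truncated Shapley value} takes $\beta$ uniform on $\{0,\dots,r-1\}$. By~\eqref{e:posterior}, its schedule is $\pi_k^{\mathrm{Sh}}(s)=\binom{s}{k-1}/\binom rk$ for $k-1\le s\le r-1$.
\item The \emph{window} of width $1\le L\le r$ takes $\pi^{(L)}_k$ uniform on the integers from $\max\{r-L,k-1\}$ to $r-1$. It corresponds to choosing a new $\beta$ at each step.
\end{itemize}
A window score is a mean of at most $L$ scores $\phi_f^{\delta_s}$, so the exact formulas of~\cite[Thm.~1]{Z} apply to it.
\end{example}

\subsection{Weakly submodular functions}

We use the submodularity ratio in the form adopted in~\cite{HFWK,TW}.

\begin{definition}
The class $\F$ consists of the monotone functions with $f(\varnothing)=0$ such that
\begin{equation}
\label{e:weak}
\sum_{u\in T}f(u|S)\ge\gamma\bigl(f(S\cup T)-f(S)\bigr)\qquad\text{for all }S,T\subseteq V.
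\end{equation}
The \emph{worst-case ratio} $\rat(\pi)$ of a schedule is the infimum of $f(S_r)/f(S^*)$ over all $n>r$, all $f\in\F$ with $f(S^*)>0$, and all ways of breaking ties.
\end{definition}

Note that $\F$ is closed under nonnegative linear combinations. Our bounds are expressed through the numbers
\[
c_0=0,\qquad
c_j=\prod_{i=2}^j\frac{i}{i-\gamma}=\frac{\Gamma(2-\gamma)\,j!}{\Gamma(j+1-\gamma)},\qquad
d_j=c_j-c_{j-1}\qquad(j\ge1).
\]
Stirling's formula gives $c_j\sim\Gamma(2-\gamma)j^\gamma$. Bernoulli's inequality gives $(1+1/i)^\gamma\le i/(i-\gamma)\le(1-1/i)^{-\gamma}$ for $i\ge2$, and therefore
\begin{equation}
\label{e:c}
\left(\frac{j+1}{i+1}\right)^{\!\gamma}\le\frac{c_j}{c_i}\le\left(\frac ji\right)^{\!\gamma}
\quad(1\le i\le j),
\qquad\text{in particular}\quad \frac{j^\gamma}2\le c_j\le j^\gamma .
\end{equation}
We have $d_1=1$ and $d_j=\gamma c_j/j$ for $j\ge2$. Since $c_j/j$ is nonincreasing, so is $d_j$.

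The next lemma says that if the last few nodes of a random completion add much value, then the earlier ones must have added some as well.

\begin{lemma}
\label{l:average}
Let $f\in\F$, let $P\subseteq V$ with $m=r-|P|\ge1$, and let $G(s)$ be the mean of $f$ over the supersets of $P$ of size $s$. Then $D_i=G(r)-G(r-i)$ satisfies $D_i\le c_iD_m/c_m$ for $0\le i\le m$.
\end{lemma}

\begin{proof}
Let $2\le i\le m$. Take a uniformly random superset $\bm T$ of $P$ of size $r$, and obtain $\bm S$ by deleting $i$ nodes of $\bm T\setminus P$, drawn uniformly without replacement. For each deleted node $u$, both $\bm S$ and $\bm S\cup\{u\}$ are uniform supersets of $P$ of their respective sizes, so $\E[f(u|\bm S)]=D_i-D_{i-1}$. Taking expectations in~\eqref{e:weak} gives $i(D_i-D_{i-1})\ge\gamma D_i$, which is $D_i/c_i\ge D_{i-1}/c_{i-1}$. The case $i=0$ is trivial.
\end{proof}

\section{Optimality Bounds in the Weakly Submodular Case}
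\label{s:bounds}

With each step of a schedule we associate the quantities
\begin{equation}
\label{e:ab}
a_k=\sum_s\pi_k(s)\,d_{r-s},
\qquad
b_k=\sum_s\pi_k(s)\,\bigl(c_{r-k+1}-c_{r-s-1}\bigr),
\end{equation}
where the sums run over $k-1\le s\le r-1$. They satisfy $0<a_k\le b_k$ and $a_r=1$. For a regular schedule, (R2) and~\eqref{e:order} show that $a_k$ is nondecreasing in $k$. Summation by parts gives
\begin{equation}
\label{e:parts}
a_k=\sum_{i=1}^{r-k+1}\lambda_ic_i,\qquad\text{where}\quad\lambda_i=\pi_k(r-i)-\pi_k(r-i-1),
\end{equation}
and (R1) says that $\lambda_i\ge0$.

\subsection{A guarantee for regular schedules}

We allow an error in the scores, since they will be estimated by sampling in Section~\ref{s:oracle}.

\begin{theorem}
\label{t:guarantee}
Let $\pi$ be regular and $f\in\F$. Suppose that the score of each selected node $u_k$ is within $\eta\ge0$ of the largest score at step $k$. Then, for every integer $1\le\ell\le r$,
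\begin{equation}
\label{e:guarantee}
f(S^*)\le\left(1+\frac{r}{\gamma\ell}+\frac r\gamma\,\max_{k\le\ell}\frac{a_k}{b_k}\right)\bigl(f(S_r)+r\eta\bigr).
\end{equation}
\end{theorem}

\begin{proof}
As in the proof of~\cite[Thm.~2]{Z}, we follow the expected value of a random completion. That proof ends by bounding each score by the actual gain of the selected node, which is not valid in $\F$. We use Lemma~\ref{l:average} to bound the \emph{average} score instead.

Let $\bm T_{k,s}$ be a uniformly random superset of $S_{k-1}$ of size $s$, and let $G_k(s)=\E[f(\bm T_{k,s})]$, which is nondecreasing in $s$. A node $u\notin S_{k-1}$ lies outside $\bm T_{k,s}$ with probability
\[
\alpha_k(s)=\frac{n-s}{n-k+1},
\]
so that $\E[f(u|\bm T_{k,s})]=\alpha_k(s)\,\phi_f^{\delta_s}(u|S_{k-1})$. Define the distribution $\nu_k(s)=z_k\pi_k(s)/\alpha_k(s)$, where $z_k\in(0,1]$ is the normalizing constant. Then
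\begin{equation}
\label{e:bridge}
\sum_s\nu_k(s)\,\E\bigl[f(u|\bm T_{k,s})\bigr]=z_k\psi_k(u).
\end{equation}
Since $\nu_k(s)\propto\pi_k(s)/(n-s)$, we have $\pi_k\preceq\nu_k$, and (R2) gives $\nu_k\preceq\nu_{k+1}$. Set
\begin{gather*}
J_k=\sum_s\nu_k(s)G_k(s),\qquad p_k=z_k\max_{u\notin S_{k-1}}\psi_k(u),\\
q_k=z_k\sum_s\pi_k(s)\bigl(G_k(s+1)-G_k(s)\bigr).
\end{gather*}
The mean of $\phi_f^{\delta_s}(u|S_{k-1})$ over $u\notin S_{k-1}$ is $G_k(s+1)-G_k(s)$. Thus $q_k$ is the mean of $z_k\psi_k(u)$, and $0\le q_k\le p_k$.

We first compare consecutive steps. Let $k<r$ and $H(s)=\E[f(\bm T_{k,s}\cup\{u_k\})]$, a nondecreasing function of $s$. For $s\ge k$, conditioning on whether $u_k\in\bm T_{k,s}$ gives
\[
H(s)=G_{k+1}(s)+\alpha_k(s)\bigl(G_{k+1}(s+1)-G_{k+1}(s)\bigr).
\]
Using in turn~\eqref{e:bridge}, \eqref{e:order} and $\alpha_k(s)\le\alpha_{k+1}(s)$, we find
\[
J_k+p_k-\eta\le\sum_s\nu_k(s)H(s)\le\sum_s\nu_{k+1}(s)H(s)\le J_{k+1}+q_{k+1}.
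\]
At the last step $\pi_r=\delta_{r-1}$, and so $J_r+p_r-\eta\le f(S_r)$. Put $M=f(S_r)+r\eta$. Define $\Phi_k=J_k+q_k+(k-1)\eta$ for $k\le r$, and $\Phi_{r+1}=M$. We have shown that $\Phi_{k+1}-\Phi_k\ge p_k-q_k\ge0$ for all $k\le r$. Since $\Phi_1\ge0$, it follows that
\begin{equation}
\label{e:potential}
J_k+q_k\le M\quad\text{for all }k,
\qquad\text{and}\qquad
\sum_{k=1}^\ell(p_k-q_k)\le M .
\end{equation}

Next we bound $q_k$. Apply Lemma~\ref{l:average} with $P=S_{k-1}$ and $m=r-k+1$, and write $\theta=D_m/c_m$. Summing by parts as in~\eqref{e:parts}, we get
\[
q_k\le\sum_{i=1}^m\pi_k(r-i)(D_i-D_{i-1})=\sum_{i=1}^m\lambda_iD_i\le\theta a_k .
\]
Moreover, $G_k(s)\ge G_k(s)-G_k(k-1)=D_m-D_{r-s}\ge\theta(c_m-c_{r-s})$. Together with $\pi_k\preceq\nu_k$, this yields
\[
J_k\ge\sum_s\pi_k(s)G_k(s)\ge\theta(b_k-a_k)\ge\frac{b_k-a_k}{a_k}\,q_k .
\]
By~\eqref{e:potential} we obtain $q_k\le Ma_k/b_k$, and then
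\begin{equation}
\label{e:sum_p}
\frac1\ell\sum_{k=1}^\ell p_k\le M\left(\frac1\ell+\max_{k\le\ell}\frac{a_k}{b_k}\right).
\end{equation}

Finally, monotonicity and~\eqref{e:weak} give $\gamma\bigl(f(S^*)-f(\bm T_{k,s})\bigr)\le\sum_{u\in S^*}f(u|\bm T_{k,s})$. Take expectations and average over $s$ according to $\nu_k$. Nodes of $S_{k-1}$ contribute zero, and every other node contributes at most $p_k$ by~\eqref{e:bridge}. Hence
\begin{equation}
\label{e:opt}
rp_k\ge\gamma\bigl(f(S^*)-J_k\bigr)\ge\gamma\bigl(f(S^*)-M\bigr).
\end{equation}
Substituting~\eqref{e:opt} into~\eqref{e:sum_p} proves~\eqref{e:guarantee}.
\end{proof}

\subsection{Hard instances}

Our instances are sums of functions that depend only on the number of selected nodes in a given set.

\begin{definition}
A nonnegative sequence $w=(w_0,w_1,\dots)$ is \emph{balanced} if
\begin{equation}
\label{e:balanced}
w_s\ge\gamma\,\frac{w_s+\dots+w_{s'}}{s'-s+1}\qquad\text{for all }s\le s'.
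\end{equation}
We write $g_w(j)=w_0+\dots+w_{j-1}$.
\end{definition}

If $w$ is balanced and $B\subseteq V$, then $S\mapsto g_w(|S\cap B|)$ belongs to $\F$. Indeed, with $s=|S\cap B|$ and $j=|(T\setminus S)\cap B|$, condition~\eqref{e:weak} reads $jw_s\ge\gamma\bigl(g_w(s+j)-g_w(s)\bigr)$.

\begin{example}
\label{e:spike}
The sequence $w=(d_m,d_{m-1},\dots,d_1,0,0,\dots)$ is balanced (compare~\cite[App.~D]{TW}). It is nondecreasing up to the entry $d_1$ and vanishes afterwards, so the largest mean of an interval starting at the entry $d_i$ is $c_i/i\le d_i/\gamma$. Here the $m$-th node adds $1$, although all $m$ nodes together are worth only $c_m\le m^\gamma$.
\end{example}

\begin{example}
\label{e:h}
For an integer $t\ge1$, let
\[
h_t(j)=\begin{cases}j&\text{if }j\le t,\\ t-1+(j-t+1)/\gamma&\text{if }j>t.\end{cases}
\]
Its increments are $t$ ones, then $2/\gamma-1$, and then $1/\gamma$ forever. This sequence is balanced. An interval starting at one of the first $t$ entries has mean at most $1/\gamma$, and the rest of the sequence is nonincreasing. Note that $h_1(r)=r/\gamma$.
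\end{example}

The following lemma turns a balanced sequence into a hard instance. The first $\ell$ steps are absorbed by decoy nodes.

\begin{lemma}
\label{l:trap}
Let $\pi$ be any schedule, let $0\le\ell<r$ be an integer, and let $y\ge1$. Suppose that a balanced sequence $w$ satisfies
\[
\sum_s\pi_k(s)\,w_{s-k+1}\le y\quad\text{for }k\le\ell,
\qquad
\sum_s\pi_k(s)\,w_{s-\ell}\ge1\quad\text{for }k>\ell .
\]
Then $\rat(\pi)\le\gamma\bigl(y\ell+g_w(r)\bigr)/r$.
\end{lemma}

\begin{proof}
Partition $V$ into sets $U$, $X$ and $B$, with $|U|=r$ and $|X|=\ell$. For $\varepsilon>0$, let
\[
f(S)=h_1(|S\cap U|)+(1+2\varepsilon)\,y\,|S\cap X|+(1+\varepsilon)\,g_w(|S\cap B|).
\]
Then $f\in\F$ and $f(S^*)\ge f(U)=r/\gamma$. Let $n\to\infty$ with all other parameters fixed. The random part of each coalition lies in $B$ with probability tending to one, and the marginal contributions to coalitions of size below $r$ are bounded independently of $n$.

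Suppose that $k\le\ell$ and $S_{k-1}\subseteq X$. The scores in $U$ tend to $1$, those in $B$ tend to a limit of at most $(1+\varepsilon)y$, and those in $X$ equal $(1+2\varepsilon)y$. For large $n$, the first $\ell$ steps therefore select $X$.

Suppose now that $k>\ell$ and $X\subseteq S_{k-1}\subseteq X\cup B$. With probability tending to one, a coalition of size $s$ has $s-\ell$ nodes in $B$. The scores in $B$ thus tend to a limit of at least $1+\varepsilon$, while those in $U$ still tend to $1$. Hence all remaining steps select nodes of $B$, however ties are broken. We obtain $f(S_r)\le(1+2\varepsilon)\bigl(y\ell+g_w(r)\bigr)$, and we let $\varepsilon\to0$.
\end{proof}

We will also need a version of Example~\ref{e:spike} with increments equal to $1$ on an arbitrary set of positions. Condition~\eqref{e:balanced} is a discrete, one-sided form of Muckenhoupt's $A_1$ condition, for which sharp estimates on the real line are given in~\cite{BSW}. The covering step below is the classical rising-sun argument of F.~Riesz.

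\begin{lemma}
\label{l:least}
For every finite $A\subset\mathbb N$, there is a pointwise smallest balanced sequence $w=w^A$ with $w_s\ge1$ for $s\in A$. It satisfies $w_s\le1$ for all $s$, and $w_s\le w_{s+1}$ for $s\notin A$. Moreover,
\[
g_w(j)\le|A|^{1-\gamma}j^\gamma\qquad\text{for all }j\in\mathbb N.
\]
\end{lemma}

\begin{proof}
We may assume $A\ne\varnothing$. Set $w_s=0$ for $s>\max A$. Proceeding downwards, set $w_s=1$ if $s\in A$, and otherwise
\[
w_s=\max_{s'>s}\frac{\gamma\,(w_{s+1}+\dots+w_{s'})}{s'-s+1-\gamma},
\]
which is the least value allowed by~\eqref{e:balanced}. The maximum exists because the numerator is eventually constant. Downward induction shows that $w\le1$, so~\eqref{e:balanced} also holds for $s\in A$. The same induction proves minimality.

For $s\notin A$ there is an interval $I_s=\{s,\dots,s'\}$, with $s'>s$, on which $w$ has mean exactly $w_s/\gamma$. Removing $s$ from $I_s$ does not decrease the mean, so~\eqref{e:balanced} gives $w_{s+1}\ge w_s$. For $s\in A$ we put $I_s=\{s\}$, on which the mean is $1$.

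List the entries of $w$ as $v_1\ge v_2\ge\cdots$, with the positions of $A$ first, and let $\sigma_j=v_1+\dots+v_j$. Fix $j>|A|$ and let $Y$ be the set of the first $j$ positions in the list. The $j$-th position is not in $A$, so $v_j/\gamma$ is a mean of entries of $w$ and is at most $1$. It follows that $w$ has mean at least $v_j/\gamma$ on $I_s$ for every $s\in Y$.

Repeatedly choose the interval $I_s$ of the leftmost position $s\in Y$ not yet covered. The chosen intervals are disjoint and cover $Y$. Their union has at least $j$ elements, so the mean of $w$ on it is at most $\sigma_j/j$. Hence $v_j\le\gamma\sigma_j/j$, that is, $\sigma_j\le\sigma_{j-1}\,j/(j-\gamma)$. Starting from $\sigma_{|A|}=|A|$ and using~\eqref{e:c}, we obtain
\[
g_w(j)\le\sigma_j\le|A|\,c_j/c_{|A|}\le|A|^{1-\gamma}j^\gamma .
\]
For $j\le|A|$ the claim follows from $w\le1$.
\end{proof}

\subsection{The worst-case ratio of a regular schedule}

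The guarantee and the hard instances are governed by the same quantity.

\begin{theorem}
\label{t:formula}
For a regular schedule $\pi$, let
\[
N(\pi)=\min_{1\le k\le r}\left(k-1+\frac{c_r}{a_k}\right).
\]
Then
\[
\frac{\gamma^2}{17}\cdot\frac{N(\pi)}r\le\rat(\pi)\le\gamma\,\frac{N(\pi)}r .
\]
\end{theorem}

\begin{proof}
Write $N=N(\pi)$. For the upper bound, let the minimum be attained at $k=\ell+1$. Let $w$ be the sequence of Example~\ref{e:spike} with $m=r-\ell$, divided by $a_{\ell+1}$. For $k>\ell$ we have $\sum_s\pi_k(s)w_{s-\ell}=a_k/a_{\ell+1}\ge1$. For $k\le\ell$, (R1) gives
\[
\sum_s\pi_k(s)\,w_{s-k+1}
=\frac1{a_{\ell+1}}\sum_{i=1}^{r-\ell}d_i\,\pi_k\bigl(r-i-(\ell-k+1)\bigr)
\le\frac{a_k}{a_{\ell+1}}\le1 .
\]
Since $g_w(r)\le c_r/a_{\ell+1}$, Lemma~\ref{l:trap} with $y=1$ yields $\rat(\pi)\le\gamma N/r$.

For the lower bound, take $\ell=\lceil N/4\rceil$. As $N\le r-1+c_r<2r$, we have $\ell\le\lceil r/2\rceil$. Fix $k\le\ell$ and put $m=r-k+1\ge r/2$. By (R1), the sizes $s$ with $r-s\le(m+1)/2$ carry at least half of the mass of $\pi_k$. For these sizes, \eqref{e:c} and $c_0=0$ give $c_{r-s-1}\le2^{-\gamma}c_m$. Since $1-2^{-\gamma}\ge\gamma/2$ and $c_m\ge c_r/2$,
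\[
b_k\ge\tfrac12\bigl(1-2^{-\gamma}\bigr)c_m\ge\gamma c_r/8 .
\]
Also $c_r/a_k\ge N-(k-1)\ge3N/4$, so $a_k/b_k\le32/(3\gamma N)$. Theorem~\ref{t:guarantee} now gives
\[
\frac1{\rat(\pi)}\le1+\frac{4r}{\gamma N}+\frac{32r}{3\gamma^2N}\le\frac{17r}{\gamma^2N}.\qedhere
\]
\end{proof}

\section{Three Application Examples}
\label{s:examples}

We now evaluate the schedules of Example~\ref{e:schedules}. For the first and the third, a direct use of Theorem~\ref{t:guarantee} also gives the leading constant.

\subsection{The original PAGTC algorithm}

\begin{theorem}
\label{t:pagtc}
For all $r\ge2$ and $0<\gamma<1$, we have
\[
\tfrac17\,\gamma\,r^{\gamma-1}\le\rat(\pi^{\mathrm P})\le\gamma\,r^{\gamma-1}.
\]
For fixed $\gamma$ and $r\to\infty$,
\[
\rat(\pi^{\mathrm P})=(1+o(1))\,\gamma\,\Gamma(2-\gamma)\,r^{\gamma-1}.
\]
\end{theorem}

\begin{proof}
Here $a_k=1$, $b_k=c_{r-k+1}$ and $N(\pi^{\mathrm P})=c_r$. By Theorems~\ref{t:guarantee} and~\ref{t:formula}, for every $1\le\ell\le r$,
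\[
\frac{r}{\gamma c_r}\le\frac1{\rat(\pi^{\mathrm P})}\le1+\frac r{\gamma\ell}+\frac{r}{\gamma c_{r-\ell+1}} .
\]
For $\ell=\lceil r/2\rceil$, \eqref{e:c} gives $c_{r-\ell+1}\ge r^\gamma/4$ and $c_r\le r^\gamma$, which proves the first claim. For $\ell=\lceil r^{(1+\gamma)/2}\rceil$, we have $1+r/(\gamma\ell)=o(r^{1-\gamma})$ and $c_{r-\ell+1}\sim c_r\sim\Gamma(2-\gamma)r^\gamma$, which proves the second.
\end{proof}

In particular, if $\gamma$ is allowed to vary with $r$, a constant guarantee holds exactly when $1-\gamma=\mathcal O(1/\log r)$.

\begin{remark}
The hard instance for $\pi^{\mathrm P}$ has no decoys, and it is easy for the greedy algorithm. A first node of $B$ adds only $(1+\varepsilon)d_r<1$ when $\varepsilon$ is small, so greedy returns $U$. PAGTC instead credits each of its $r$ nodes with the increment $(1+\varepsilon)d_1$, which is collected only once.
\end{remark}

\begin{remark}
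The loss depends on how the departure from submodularity is measured. Suppose that $f$ satisfies the stronger condition $f(u|S)\ge\gamma f(u|T)$ for all $S\subseteq T\not\ni u$. Then $f(u_k|S_{k-1})\ge\gamma p_k$, and summing~\eqref{e:opt} over $k$, as in~\cite{Z}, gives the constant ratio $\gamma^2/(1+\gamma^2)$.
\end{remark}

\subsection{Fixed semivalues}

Spreading $\beta$ over many sizes helps, but only during the first steps. Afterwards the binomial factor in~\eqref{e:posterior} concentrates the size near $r-1$.

\begin{theorem}
\label{t:fixed}
The truncated Shapley value satisfies
\[
\rat(\pi^{\mathrm{Sh}})=\Theta_\gamma\bigl(r^{-(1-\gamma)/(2-\gamma)}\bigr).
\]
Moreover, let $\beta$ be any distribution on $\{0,\dots,r-1\}$ with $\beta(r-1)\ge e^{-\Delta}$. Then, whether or not $\pi^\beta$ is regular,
\begin{equation}
\label{e:fixed}
\rat(\pi^\beta)\le8\left(\frac{\Delta+1}{r}\right)^{(1-\gamma)/(2-\gamma)}.
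\end{equation}
\end{theorem}

\begin{proof}
The distribution $\pi_k^{\mathrm{Sh}}$ is that of the maximum of a uniform $k$-subset of $\{0,\dots,r-1\}$. Thus $\pi^{\mathrm{Sh}}_k(r-1)=k/r$, and $r-s$ has mean $(r+1)/(k+1)\le r/k$. In~\eqref{e:parts} we have $\sum_i\lambda_i=k/r$ and $\sum_ii\lambda_i=1$, so H\"older's inequality gives
\[
a_k\le\sum_i\lambda_i\,i^\gamma\le(k/r)^{1-\gamma}.
\]
Conversely, $d_i\ge\gamma c_i/i\ge\frac\gamma2i^{\gamma-1}$, and Jensen's inequality gives $a_k\ge\frac\gamma2(k/r)^{1-\gamma}$. Hence $N(\pi^{\mathrm{Sh}})$ has the order of $\min_k(k+rk^{\gamma-1})$, which is $r^{1/(2-\gamma)}$. The first claim follows from Theorem~\ref{t:formula}.

For the second, set $\xi=((\Delta+1)/r)^{1/(2-\gamma)}\ge1/r$. We may assume $\xi^{1-\gamma}<1/8$, since otherwise~\eqref{e:fixed} is trivial. Let
\[
W=\lceil\xi r\rceil\le2\xi r,\qquad \ell=\lceil\xi^{1-\gamma}r\rceil\le2\xi^{1-\gamma}r .
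\]
Then $W,\ell\le r/4$ and $W\ell/r\ge\Delta+1$. For $k>\ell$ and $0\le s<r-W$, \eqref{e:posterior} gives
\[
\pi_k^\beta(s)\le\frac{\beta(s)\binom s{k-1}}{\beta(r-1)\binom{r-1}{k-1}}
\le e^\Delta\beta(s)\left(\frac{s}{r-1}\right)^{\!k-1}
\le e^{\Delta-W\ell/r}\beta(s)\le\frac{\beta(s)}e .
\]
So $\pi_k^\beta$ gives probability more than $1/2$ to the sizes $s\ge r-W$. Take $A=\{r-\ell-W,\dots,r-\ell-1\}$. By Lemma~\ref{l:least}, the sequence $2w^A$ satisfies the hypotheses of Lemma~\ref{l:trap} with $y=2$, and
\[
\rat(\pi^\beta)\le\frac\gamma r\bigl(2\ell+2W^{1-\gamma}r^\gamma\bigr)\le8\xi^{1-\gamma}.\qedhere
\]
\end{proof}

Thus a fixed semivalue supported below the budget can have a constant guarantee only if it gives the target size probability $e^{-\Omega(r)}$.

\subsection{Windows of sizes}

A window avoids this concentration by resetting the distribution at every step.

\begin{theorem}
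\label{t:window}
For all $1\le L\le r$, we have $\rat(\pi^{(L)})=\Theta_\gamma\bigl((L/r)^{1-\gamma}\bigr)$. If $L\to\infty$ and $L=o(r)$, then
\[
\rat(\pi^{(L)})=(1+o(1))\,\gamma\,(L/r)^{1-\gamma}.
\]
\end{theorem}

\begin{proof}
With $L_k=\min\{L,r-k+1\}$ we have $a_k=c_{L_k}/L_k$. Taking $k=1$ and using~\eqref{e:c} gives $N(\pi^{(L)})\le L^{1-\gamma}r^\gamma$, so that $\rat(\pi^{(L)})\le\gamma(L/r)^{1-\gamma}$. For each $k$, either $k-1\ge r/2$, or $L_k\ge L/2$ and $c_r/a_k\ge L_k(r/(2L_k))^\gamma$. In both cases $k-1+c_r/a_k\ge\frac12L^{1-\gamma}r^\gamma$, and Theorem~\ref{t:formula} proves the first claim.

For the second, take $\ell=\lceil r(L/r)^{(1-\gamma)/2}\rceil=o(r)$. For large $r$ and all $k\le\ell$, we have $L_k=L$ and
\[
\frac{b_k}{a_k}\ge L\left(\frac{c_{r-\ell+1}}{c_L}-1\right)=(1+o(1))\,L\,(r/L)^\gamma .
\]
Since $1+r/(\gamma\ell)=o((r/L)^{1-\gamma})$, Theorem~\ref{t:guarantee} matches the upper bound.
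\end{proof}

\section{Two Further Lower Bounds}
\label{s:further}

\subsection{Arbitrary algorithms that use few sizes}
\label{s:oracle}

We now consider algorithms that access $f$ only through value queries and return a set of size $r$. They may be adaptive and randomized, and their computation is unrestricted. The ratio of such an algorithm on $f$ is the expected value of its output divided by $f(S^*)$.

The window rule can be run in this model. Each score is the mean of a random variable with values in $[0,f(S^*)]$. By Hoeffding's inequality, $\mathcal O(r^4\log n)$ samples per score achieve $\eta=f(S^*)/r^2$ in Theorem~\ref{t:guarantee} with probability at least $1-1/n$. All our guarantees were derived from that theorem, so they decrease by only $\mathcal O(1/r)$. The asymptotic guarantees of Theorems~\ref{t:pagtc} and~\ref{t:window} are therefore attained with $\mathcal O(r^5n\log n)$ queries, all of size between $r-L$ and $r$, where $L=1$ for the original algorithm.

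\begin{theorem}
\label{t:oracle}
Fix an integer $\tau\ge1$, and let $r\ge3$, $n\ge r^5$ and $1\le L\le r$. Consider a randomized algorithm that makes at most $n^\tau$ value queries, whose sizes belong to a set $\Lambda\subseteq\{0,\dots,n\}$. The set $\Lambda$ may depend on $n$, $r$ and $\gamma$, but not on $f$ or on the random choices.
\begin{enumerate}
\item[(a)] If $|\Lambda|\le L$, then on some $f\in\F$ the ratio is at most $(8\tau+10)(L/r)^{1-\gamma}$.
\item[(b)] If $\Lambda\subseteq\{r-L,\dots,r\}$, then on some $f\in\F$ the ratio is at most $(1+o(1))\,\gamma\,(L/r)^{1-\gamma}$ as $L\to\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
We hide a good set among the other nodes, as in~\cite{NW,HFWK}. Put $t=4\tau+4$. For a uniformly random set $U$ of size $r$, let
\[
f_U(S)=h(|S\cap U|)+g(|S\setminus U|),\qquad g=g_{w^A}.
\]
In case (a) we take $h(j)=j$ and $A=A_1\cup A_2$, where
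\[
A_1=\mathbb N\cap\bigcup_{s\in\Lambda,\ s\le\sqrt n}\{s-t,\dots,s-1\},
\qquad
A_2=\bigcup_{s\in\Lambda,\ s>\sqrt n}\{s-r,\dots,s-1\}.
\]
In case (b) we take $h=h_t$ and $A=\mathbb N\cap\{r-L-t,\dots,r-1\}$. In both cases $f_U\in\F$.

Call a set $S$ \emph{revealing} if $|S|\le\sqrt n$ and $|S\cap U|>t$. Suppose that $S$ is not revealing and has size $s\in\Lambda$, and let $j=|S\cap U|$. Then $h(j)=j$, and $w^A$ equals $1$ on $\{s-j,\dots,s-1\}$. Therefore
\[
f_U(S)=j+g(s-j)=g(s),
\]
which does not depend on $U$.

Fix the random choices of the algorithm and answer each query $S$ with $g(|S|)$. This produces at most $n^\tau+1$ sets, including the output, all independent of $U$. Each is revealing with probability at most $(r/\sqrt n)^{t+1}\le n^{-3(t+1)/10}$. With probability at least $1-1/n$, none of them is revealing. In that event the run on $f_U$ is the same, and its output has value at most $t+g(r)$. Since the optimum is at least $h(r)$, for some $U$ the ratio is at most
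\begin{equation}
\label{e:oracle}
\frac{t+g(r)}{h(r)}+\frac1n .
\end{equation}

In case (b), Lemma~\ref{l:least} gives $g(r)\le(L+t)^{1-\gamma}r^\gamma$, and $h(r)\ge(r-t+1)/\gamma$ once $r>t$. This proves the claim.

In case (a), write $g_i=g_{w^{A_i}}$. The sequence $w^{A_1}+w^{A_2}$ is balanced and at least $1$ on $A$, so minimality gives $g\le g_1+g_2$. We have $g_1(r)\le(tL)^{1-\gamma}r^\gamma$. All elements of $A_2$ exceed $r^{5/2}-r\ge r^2$, so $w^{A_2}$ is nondecreasing on $\{0,\dots,r^2\}$. It follows that
\[
g_2(r)\le\frac{g_2(r^2)}r\le\frac{(rL)^{1-\gamma}r^{2\gamma}}r=L^{1-\gamma}r^\gamma .
\]
Hence~\eqref{e:oracle} is at most $(2t+2)(L/r)^{1-\gamma}$.
\end{proof}

For fixed $\gamma$, a constant guarantee with polynomially many queries thus requires $\Omega(r)$ prescribed sizes. Among such algorithms that use a bounded number of sizes, the sampled version of the original PAGTC algorithm is optimal up to a constant factor.

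\subsection{One-round influence in complex contagion}

The main non-submodular objective in~\cite{Z} is the one-round influence $f_K(S)$. It counts the nodes of a graph that belong to $S$ or have at least $K$ neighbors in $S$. Every set of size $r$ achieves the ratio $r/n$. For $K\ge3$, looking ahead guarantees hardly more.

\begin{theorem}
\label{t:contagion}
Let $r>K\ge3$, and let $\pi$ be a schedule with $\pi_k(r-1)>0$ for all $k$, such as any regular schedule. For all sufficiently large $n$, on the complete bipartite graph with parts of sizes $K$ and $n-K$,
\[
f_K(S_r)=r+K\qquad\text{and}\qquad f_K(S^*)=n .
\]
\end{theorem}

\begin{proof}
Call the nodes of the small part \emph{hubs}. A set containing all hubs has value $n$. Suppose that $S_{k-1}$ contains no hub, and let $n\to\infty$ with $r$, $K$ and $\pi$ fixed. With probability $1-\mathcal O(1/n)$ the coalition contains no hub, and then a candidate from the large part adds at least itself. Its score is therefore at least $1-\mathcal O(1/n)$.

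A candidate hub activates other nodes only if the coalition contains the other $K-1$ hubs. This has probability $\mathcal O(n^{1-K})$, and so contributes $\mathcal O(n^{2-K})=\mathcal O(1/n)$ to the score. The hub adds itself only if it is not already counted. It is already counted whenever the coalition has size $r-1\ge K$ and contains no hub. Its score is thus at most $1-\pi_k(r-1)+\mathcal O(1/n)$.

For large $n$, no hub is ever selected. The $r$ selected nodes activate the $K$ hubs and no other node.
\end{proof}

This does not conflict with Theorem~\ref{t:formula}, since here $f_K\notin\F$ for every $\gamma>0$: given $K$ nodes of the large part, each hub adds nothing, while all hubs together add $n-2K$. The theorem concerns only the one-round objective, as the same seeds activate the whole graph in two rounds.

\section{Conclusions and Future Work}
\label{s:conclusions}

For monotone objectives with a fixed submodularity ratio $0<\gamma<1$, scoring nodes only at the target size costs a factor of order $r^{1-\gamma}$ in the worst case. PAGTC loses exactly this much, and no algorithm with polynomially many queries on a bounded number of prescribed sizes loses less. A fixed semivalue that keeps appreciable weight on the target size can reduce the exponent but cannot remove the loss. A window of $\Omega(r)$ sizes does remove it, and its scores can still be computed within the framework of~\cite{Z}.

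Some questions remain. Our hard instances have $n$ much larger than $r$, and we have not determined the ratio as a function of both parameters. We do not know the leading constant for the truncated Shapley value or for windows of linear width. Theorem~\ref{t:oracle} does not cover algorithms that choose their few sizes adaptively or at random. For complex contagion, Theorem~\ref{t:contagion} leaves open the threshold $K=2$, as well as guarantees on restricted classes of graphs that could explain the experiments in~\cite{Z}.

\end{document}
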